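# Neural Tangent Kernel Dynamics Are Architecturally Universal up to a Sharp Horizon of $n^{2/5}$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang & Littwin (2021) proved that every network expressible in a Tensor Program follows kernel gradient descent in the infinite-width limit. Their theorem, like its later quantitative versions, keeps the training time fixed. We let the number of steps $T$ grow with the width $n$ and determine the worst-case error up to a factor $n^{o(1)}$. For smooth nonlinearities, smooth convex losses and a stable learning rate, $T\le n^{1/2-\varepsilon}$ steps of SGD on an arbitrary data stream stay within
$$n^{\varepsilon}\left(T/\sqrt n+T^{5/2}/n\right)$$
of infinite-width kernel gradient descent, uniformly over test inputs. We assume no lower bound on the eigenvalues of any kernel or Gram matrix. A single attention layer gives a matching lower bound. Thus the kernel description is architecturally universal for $n^{2/5-\varepsilon}$ steps, and not for $n^{2/5}$ steps.

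## 1 Introduction

The Neural Tangent Kernel (NTK) theory of Jacot et al. (2018) makes two assertions about a wide network.

- **ntkInit.** The initial tangent kernel has a deterministic limit $\mathring{\mathcal K}$.
- **ntkTrain.** The tangent kernel stays near $\mathring{\mathcal K}$ during training, and the predictions follow kernel gradient descent.

Yang (2020a) proved the first, and Yang & Littwin (2021) the second, for all architectures expressible in Tensor Programs. They call such statements *architecturally universal*. Rates of order roughly $n^{-1/2}$ have since been obtained (Yang & Littwin, 2023; Mosig García, 2026), with constants that depend on the training time. These results do not say how long a network of width $n$ can be trained before the theory fails.

**Our Contribution.** We answer this question for smooth architectures and convex losses. Put
$$\delta_T=n^{-1/2}+T^{3/2}/n .$$
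For $T\le n^{1/2-\varepsilon}$, Theorems 5.3 and 5.4 give the following worst-case errors, with upper and lower bounds that match up to $n^{o(1)}$.

| Quantity | Worst-case error after $T$ steps |
|---|---|
| Tangent kernel | $\delta_T$ |
| Loss derivatives on the training stream (root mean square) | $\sqrt T\,\delta_T$ |
| Prediction at a test input | $T\,\delta_T$ |

Test predictions therefore have horizon $n^{2/5}$, while training residuals have horizon $n^{1/2}$. Between these scales the kernel is still frozen, yet the error of the kernel prediction can diverge. Under the weaker regularity used by Yang & Littwin, we also obtain a polynomial horizon, with a non-sharp exponent (Proposition 5.5).

## 2 Background

Let $f(\xi;\theta)\in\mathbb R$ be a network with input $\xi\in\mathcal X=[-1,1]^d$, and write $f_t=f(\cdot\,;\theta_t)$. Given inputs $\xi_t$, losses $\mathcal L_t$ and a learning rate $\eta$, SGD is
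$$\theta_{t+1}=\theta_t-\eta\chi_t\nabla f(\xi_t;\theta_t),\qquad \chi_t=\mathcal L_t'(f_t(\xi_t)).\tag{1}$$
Its tangent kernel is $\mathcal K_t(\xi,\xi')=\langle\nabla f(\xi;\theta_t),\nabla f(\xi';\theta_t)\rangle$. We compare (1) with kernel gradient descent from the same initial function:
$$\mathring f_0=f_0,\qquad \mathring f_{t+1}=\mathring f_t-\eta\mathring\chi_t\,\mathring{\mathcal K}(\cdot,\xi_t),\qquad \mathring\chi_t=\mathcal L_t'(\mathring f_t(\xi_t)).\tag{2}$$
Starting from $f_0$ corresponds to the conditioning on $f_0$ in Yang & Littwin (2021).

**Previous Approaches vs Ours.** Existing proofs for general architectures unroll all $T$ steps into one program and apply a limit theorem for programs of fixed length. We use probability only at initialization, on a finite list of programs that does not depend on $T$ or on the data. The rest of the argument is deterministic. It therefore covers all data streams at once, including streams chosen after seeing the weights.

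**Setup and Notations.** The architecture and $d$ are fixed as $n\to\infty$. The symbols $\nabla$ and $D$ denote derivatives in $\theta$. Unmarked norms are Euclidean norms for vectors and parameters, and operator norms for linear maps. We write
$$J(\xi)=\nabla f(\xi;\theta_0),\qquad H(\xi)=D^2f(\xi;\theta_0),\qquad \Delta_t=\theta_t-\theta_0,\qquad \gamma_t=-\eta\chi_t .$$
An event has *overwhelming probability* if its complement has probability $O(n^{-p})$ for every $p$.

## 3 Motivating Examples

This section is informal, and no proof relies on its approximations.

**Key Idea.** With convex losses, $T$ steps of SGD trace a path of length $O(T)$ that stays within distance $O(\sqrt T)$ of its start. Such a path can move the kernel by $T\cdot\sqrt T/n$. A test prediction can accumulate this drift at each of the $T$ steps.

### 3.1 One Attention Layer

The parameters are $a,b,u,v\in\mathbb R^n$. On input $\xi=(s,r)$, two tokens carry values $(s\pm r)u$ and keys $\pm b$. The query is $a$, so the logits are $\pm\ell$ with $\ell=a^\top b/n$. Softmax pooling followed by the readout $v/\sqrt n$ gives
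$$f(s,r)=(s+r\tanh\ell)\,q,\qquad q=v^\top u/\sqrt n.\tag{3}$$
Initially $\ell$ is of order $n^{-1/2}$. The limiting kernel is $2ss'$, so it does not see the attention weights.

Train with
$$\xi_t=(s_t,1),\qquad s_t=\frac1{10\sqrt{t+1}},\qquad \mathcal L_t(z)=\tfrac12(z-1)^2,\qquad \eta=\tfrac12.\tag{4}$$
The residual stays of order one, so $q_t$ grows like $\sqrt t$. Each step adds about $q_t/n$ to $\ell$, so $\ell_t$ is of order $\delta_t$. This shifts the training residual by $\ell_tq_t\asymp\sqrt t\,\delta_t$. It also adds about $\ell_t$ to each increment of $q$, so the prediction at $(1,0)$ is off by $T\delta_T$.

### 3.2 A General Network

The Hessian of a wide network has norm about $n^{-1/2}$. Gradients therefore change by $\sqrt{T/n}$, and the parameters can leave the linearized path by $T^{3/2}/\sqrt n$. This estimate only reaches $T=n^{1/3}$. However, the leading correction points along the vectors $H(\xi)J(\xi')$. A sign symmetry makes these nearly orthogonal to every $J(\xi'')$, so the correction barely affects the output.

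The initial kernel presents a second obstacle. An entrywise error of $n^{-1/2}$ can accumulate to $T/\sqrt n$, and small eigenvalues can amplify this by another $\sqrt T$. This again stops at $n^{1/3}$. We avoid the loss by showing that the *features*, which are square roots of the kernel, also converge at rate $n^{-1/2}$.

## 4 Tensor Programs

We use the $\text{Netsor}\top^+$ language of Yang (2020b), storing scalars as constant vectors. The parameter $\theta$ consists of finitely many vectors in $\mathbb R^n$ and matrices $w\in\mathbb R^{n\times n}$. We put $W=w/\sqrt n$ and $A=\mathbf 1\mathbf 1^\top/n$.

**Definition 4.1.** A *program* with argument $\zeta\in\mathbb R^m$ is a finite list of vectors in $\mathbb R^n$. Each is produced from earlier ones by one of the following instructions, which do not depend on $n$.

- **Init:** a vector parameter.
- **Nonlin:** $\psi(y^1,\dots,y^k;\zeta)$, applied coordinatewise, with $k\ge0$.
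- **MatMul:** $Wy$ or $W^\top y$.
- **Avg:** $Ay$.

A *program scalar* is $\mathbf 1^\top y/n$ for a program vector $y$. A program is *smooth* if each $\psi$ is $C^\infty$ and its derivatives of every order, including order zero, are polynomially bounded.

Matrices may be reused and transposed freely. An input embedding is a Nonlin of the columns of the embedding matrix, with argument $\xi$. The Moment instruction is a Nonlin followed by Avg.

Smooth programs express MLPs, convolutional, residual, recurrent and graph networks, attention with $1/n$ logits, and normalization layers with a positive stabilizing constant (Yang, 2019; 2020a). Admissible activations include tanh, GELU and softplus, but not ReLU.

Call a function *pseudo-Lipschitz* if it is locally Lipschitz with polynomially bounded gradient. The only Tensor Programs result we need is the following.

**Theorem 4.2** (Master Theorem; Yang, 2020b, Theorem E.15). *Suppose all $\psi$ are pseudo-Lipschitz and the entries of $\theta$ are iid $\mathcal N(0,1)$. For each fixed $\zeta$, every program scalar $c$ converges almost surely to a deterministic limit $\mathring c(\zeta)$.*

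## 5 Long-Time Universality of Kernel Dynamics

**Setup 5.1** (Smooth Network in NTK Parametrization). Let $f(\xi;\theta)=v^\top x(\xi)/\sqrt n$, where $x(\xi)$ is a vector of a smooth program with argument $\xi$ that does not use the parameter $v$. All parameters are initialized iid $\mathcal N(0,1)$ and trained.

**Assumption 5.2** (Stable Convex Training). Fix $\eta,\beta,B>0$ with
$$\eta\beta\sup_{\xi\in\mathcal X}\mathring{\mathcal K}(\xi,\xi)<2 .$$
Each $\mathcal L_t:\mathbb R\to[0,\infty)$ is convex, has a $\beta$-Lipschitz derivative, and satisfies $\mathcal L_t(0)\le B$.

The square, logistic and Huber losses with bounded labels qualify. Labels may be noisy or contradictory, and $\mathring{\mathcal K}$ may be degenerate.

**Theorem 5.3** (ntkTrain for Polynomially Many Steps). *Adopt Setup 5.1 and fix $\varepsilon\in(0,\frac12)$. With overwhelming probability over the initialization, the following bounds hold simultaneously for all $1\le T\le n^{1/2-\varepsilon}$, all input sequences in $\mathcal X$, and all loss sequences satisfying Assumption 5.2:*
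$$\max_{t\le T}\sup_{\xi,\xi'\in\mathcal X}|\mathcal K_t(\xi,\xi')-\mathring{\mathcal K}(\xi,\xi')|\le n^\varepsilon\delta_T,\tag{5}$$
$$\Big(\frac1T\sum_{t<T}(\chi_t-\mathring\chi_t)^2\Big)^{1/2}\le n^\varepsilon\sqrt T\,\delta_T,\tag{6}$$
$$\max_{t\le T}\sup_{\xi\in\mathcal X}|f_t(\xi)-\mathring f_t(\xi)|\le n^\varepsilon\,T\delta_T.\tag{7}$$

For the square loss, $\chi_t-\mathring\chi_t=f_t(\xi_t)-\mathring f_t(\xi_t)$. By Borel–Cantelli, the left side of (7) tends to zero almost surely when $T\le n^{\alpha}$ with $\alpha<2/5$.

**Theorem 5.4** (Sharpness). *The network (3), trained as in (4), satisfies Setup 5.1 and Assumption 5.2. There is $c_*>0$ such that, for all large $n$, the following holds with probability at least $c_*$. For every $2\le T\le\sqrt n/5$, the left sides of (5), (6) and (7) are at least $c_*\delta_T$, $c_*\sqrt T\delta_T$ and $c_*T\delta_T$, respectively.*

The data stream in this example does not depend on $n$. At $T=\lceil n^{2/5}\rceil$, its prediction error does not tend to zero in probability.

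**Extension.** Theorem 5.3 also holds for a fixed number of outputs and a fixed batch size (Appendix C.5). The restriction on $\eta$ cannot be removed (Remark A.1). With less smoothness we have the following.

**Proposition 5.5.** *In Setup 5.1, assume only that each $\psi$ is $C^1$ with pseudo-Lipschitz partial derivatives. There is $\kappa>0$, depending on the network, such that the following holds with overwhelming probability. For all inputs in $\mathcal X$, all differentiable losses, and all $t$ with $\eta\sum_{s<t}|\chi_s|\le n^{\kappa}$,*
$$\sup_{\xi\in\mathcal X}\Big|f_t(\xi)-f_0(\xi)+\eta\sum_{s<t}\chi_s\mathring{\mathcal K}(\xi,\xi_s)\Big|\le n^{-\kappa}.\tag{8}$$
*Under Assumption 5.2, the left side of (7) is at most $n^{-\kappa/2}$ for all $T\le n^{\kappa/2}$.*

This is the regularity used in the proof of Yang & Littwin (2021). For fixed $t$ and continuous $\mathcal L_s'$, induction using (8) and tightness of $f_0(\xi_s)$ gives $f_t-\mathring f_t\to0$ in probability. So their fixed-time dynamics are recovered without convexity.

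### 5.1 Proof Sketch

**Initialization.** Gaussian concentration and permutation symmetry show that program vectors have coordinates of size $n^{o(1)}$. Interpolating between one network of width $2n$ and two of width $n$ shows that program scalars have bias $n^{-1+o(1)}$. These facts yield a feature map $\varphi$ of $\mathring{\mathcal K}$ within $n^{-1/2+o(1)}$ of $J$.

**Key Idea: Reachable Directions.** A Euclidean ball of radius $\sqrt T$ contains parameters at which a few neurons are very large, so we cannot control the Hessian on the whole ball. Instead we show that SGD stays near a multiple of the convex hull of finitely many families of directions, each computed by a program at initialization. On that set the Hessian is nearly constant.

**Putting It Together.** Subtracting an explicit second-order term from $\Delta_t$ leaves an approximate SGD trajectory of the linear model with features $\varphi$. Its updates are off by $|\gamma_t|\delta_T$, and its outputs by $\sqrt T\delta_T$. Convexity bounds the total effect of each error by $T\delta_T$.

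## 6 Related Works

**General architectures.** Golikov & Yang (2022) extend the Master Theorem to non-Gaussian weights under the same kind of smoothness as ours. Yang & Littwin (2023) give the rate $n^{-1/2+o(1)}$ for a fixed program. Agazzi et al. (2026) prove quantitative Gaussian-process limits, and Wen et al. (2026) prove a central limit theorem for a class of fixed programs.

The closest result is by Mosig García (2026). For finitely many inputs and non-degenerate Gram matrices, it bounds the NTK training error by $C\sqrt{\log n/n}$, with $C$ depending on the training time. At fixed time this is slightly sharper than our bound. That paper also shows that the $L^p$ error can be of order one after logarithmically many steps, which is compatible with our high-probability statements.

**Long training times.** Lee et al. (2019) obtain all-time bounds for MLPs on a fixed dataset with a positive definite kernel. Xu & Zhu (2021), Mosig et al. (2025) and Zhou et al. (2026) give quantitative training results for fully connected networks.

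Improving on Chizat et al. (2019), Boix-Adserà & Littwin (2023) prove a tight bound of order $T/\alpha$ for a model with Lipschitz derivative rescaled by $\alpha$. It compares training outputs with the model's own linearization, under gradient flow on the square loss. With $\alpha=\sqrt n$, their horizon agrees with that of (6). Our use of features of size $t^{-1/2}$ in (4) is adapted from their lower bound.

**Borrowed ideas.** The vanishing of odd terms and the use of iterated derivatives along gradients appear in Dyer & Gur-Ari (2020) and Huang & Yau (2020). These derivatives are the elementary differentials of Butcher (1963). The role of the Hessian norm is due to Liu et al. (2020). Our convexity lemma adapts the non-expansiveness argument used by Hardt et al. (2016). Our interpolation between widths is modeled on Guerra & Toninelli (2002).

## 7 Conclusion

For smooth architectures and stable convex training, the infinite-width kernel predicts test outputs for $n^{2/5-\varepsilon}$ steps and training residuals for $n^{1/2-\varepsilon}$ steps. Neither exponent can be improved. These are worst-case statements about absolute error, and a particular architecture or a well-conditioned dataset may do better. We have not determined the sharp horizon for rough nonlinearities.

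---

**Appendix organization.** Appendix A proves Theorem 5.4. Appendix B proves the estimates at initialization. Appendix C proves Theorem 5.3 and its extensions.

**Notations.** We write $X\prec a_n$ if $\|X\|_{L^p}=O(n^{\epsilon}a_n)$ for all $p<\infty$ and $\epsilon>0$. This relation respects sums and products. It also respects maxima over polynomially many variables that satisfy it uniformly. By Markov's inequality, it implies $|X|\le n^\epsilon a_n$ with overwhelming probability.

## A The Attention Example

### A.1 Exact Dynamics

For the network (3), put
$$c=\tanh\ell,\qquad k=\frac{\|u\|^2+\|v\|^2}{n},\qquad j=\frac{\|a\|^2+\|b\|^2}{n}.$$
Direct differentiation gives
$$\mathcal K\big((s,r),(s',r')\big)=k(s+rc)(s'+r'c)+rr'(1-c^2)^2q^2j/n.\tag{9}$$
Thus $\mathring{\mathcal K}=2ss'$, and (4) satisfies Assumption 5.2 with $\beta=1$ and $B=\frac12$.

At time $t$, define
$$\rho=1-(s_t+c)q,\qquad \nu=\frac{\rho(s_t+c)}2,\qquad \mu=\frac{\rho q(1-c^2)}{2n}.$$
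One step adds $\nu(v,u)/\sqrt n$ to $(u,v)$ and adds $\mu(b,a)$ to $(a,b)$. The next values are therefore
$$\begin{aligned}q^+&=q+\nu k+\nu^2q/n,& k^+&=k+(4\nu q+\nu^2k)/n,\\ \ell^+&=\ell+\mu j+\mu^2\ell,& j^+&=j+4\mu\ell+\mu^2j.\end{aligned}\tag{10}$$

We work on the event
$$q_0\in[0,1],\qquad \sqrt n\,\ell_0\in[1,2],\qquad k_0\in[2,\tfrac52],\qquad j_0\in[1,\tfrac52].$$
Its probability has a positive limit. Indeed $j_0\to2$, and by the central limit theorem $(q_0,\sqrt n\ell_0,\sqrt n(k_0-2))$ converges to three independent nondegenerate Gaussians.

We claim that, for large $n$ and $t\le\sqrt n/5$,
$$0\le q_t\le\sqrt{t+1},\qquad 0\le\ell_t\le s_t,\qquad 2\le k_t\le3,\qquad 1\le j_t\le3.\tag{11}$$
This holds at $t=0$. Suppose it holds through time $t$. Then
$$\ell_t/2\le c_t\le s_t,\qquad \rho_t\in[0.8,1],\qquad \nu_t\in[0.4s_t,s_t],\qquad \mu_t\in\Big[\frac{q_t}{3n},\frac{q_t}{2n}\Big].$$
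By (10), the increments of $k$ and $j$ lie in $[0,1/n]$, which preserves their bounds. Also,
$$0.8s_t\le q_{t+1}-q_t\le4s_t,\qquad \frac{q_t}{3n}\le\ell_{t+1}-\ell_t\le\frac{2q_t}n.\tag{12}$$
The bound on $q$ persists because $4s_t\le\sqrt{t+2}-\sqrt{t+1}$. The bound on $\ell$ persists because
$$\sqrt{t+2}\;\ell_{t+1}\le2\sqrt{(t+2)/n}+2(t+2)^2/n\le0.08+o(1)<0.1 .$$
This proves (11).

Summing the lower bounds in (12) and using $\ell_0\ge n^{-1/2}$ gives, for an absolute constant $c'>0$,
$$q_t-q_0\ge0.08\sqrt t,\qquad c_t\ge c'\delta_t.\tag{13}$$

### A.2 Getting Theorem 5.4

**Kernel.** By (9), $\mathcal K_T((1,0),(0,1))=k_Tc_T\ge2c'\delta_T$. The limiting kernel vanishes at this pair.

**Test prediction.** Recursion (2) gives $\mathring f_t(s,r)=s\mathring q_t+rc_0q_0$, where
$$\mathring q_0=q_0,\qquad \mathring q_{t+1}=\mathring q_t+s_t\mathring\rho_t,\qquad \mathring\rho_t=1-s_t\mathring q_t-c_0q_0 .$$
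Let $e_t=q_t-\mathring q_t=f_t(1,0)-\mathring f_t(1,0)$. Then
$$\chi_t-\mathring\chi_t=\mathring\rho_t-\rho_t=s_te_t+c_tq_t-c_0q_0.\tag{14}$$
Since $q_{t+1}\ge q_t+\rho_t(s_t+c_t)$, we get
$$e_{t+1}\ge(1-s_t^2)e_t+c_t(\rho_t-s_tq_t)+s_tc_0q_0\ge(1-s_t^2)e_t+0.7c_t .$$
In particular $e_t\ge0$. As $\sum_{\lfloor T/2\rfloor<t<T}s_t^2\le0.01$,
$$e_T\ge0.69\sum_{\lfloor T/2\rfloor\le t<T}c_t\ge c_*T\delta_T .$$

**Training stream.** The sequence $c_t$ is nondecreasing. So (13) and (14) give
$$\chi_t-\mathring\chi_t\ge c_t(q_t-q_0)\ge0.08c'\sqrt t\,\delta_t .$$
Summing squares over $\lfloor T/2\rfloor\le t<T$ finishes the proof. ∎

**Remark A.1.** Take instead $\xi_t=(1,0)$, $\mathcal L_t(z)=z^2/2$ and $\eta=3/2$. Then $\mathring f_t(1,0)=(-2)^tq_0$. The first line of (10) holds with $\nu=-\eta q$, so $k^+=k-\eta q^2(4-\eta k)/n\le k$ whenever $k\le8/3$. With probability tending to one, $|q_t|\le k_t\sqrt n/2\le\frac43\sqrt n$ for all $t$. The two dynamics thus separate in $O(\log n)$ steps. This is the catapult effect of Lewkowycz et al. (2020).

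## B Tensor Programs at Finite Width

In this appendix all programs are smooth, $\theta$ is standard Gaussian, and arguments range over an arbitrary fixed cube. We use four standard facts.

- **(F1)** If $F$ is locally Lipschitz with polynomial growth, then $\|F-\mathbb EF\|_{L^p}\le C_p\big\|\,\|\nabla F\|\,\big\|_{L^p}$, with $C_p$ independent of the dimension (Pisier, 1986).
- **(F2)** Every moment of $\|W\|$ is bounded uniformly in $n$ (Vershynin, 2018, Theorem 4.4.5).
- **(F3)** The map $F\mapsto(F^\top F)^{1/2}$ is $\sqrt2$-Lipschitz in Frobenius norm (Araki & Yamagami, 1981).
- **(F4)** For positive semidefinite $X,Y$, we have $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1).

### B.1 Differentiating Programs

A *program direction* is an element of parameter space of the following form. Each vector component is $y/\sqrt n$, and each matrix component is a finite sum of terms $yz^\top/n$, where $y,z$ are program vectors. The inner product of two program directions is a program scalar.

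**Lemma B.1.**

1. *The $\zeta$-derivatives of a program vector are program vectors.*
2. *If $c$ is a program scalar, then $\sqrt n\nabla c$ is a program direction. In particular, so is $\nabla f$.*
3. *If $y$ is a program vector and $e_1,\dots,e_k$ are program directions, then $n^{k/2}D^ky[e_1,\dots,e_k]$ is a program vector. If $y$ is a program direction, this expression is a program direction.*

*Proof.* Part 1 is the chain rule, applied line by line.

For part 2, put $dg=n\,\partial c/\partial g$ for each line $g$. Backpropagation computes these vectors from $\mathbf 1$ using sums, $W$, $W^\top$, $A$, and coordinatewise multiplication by partial derivatives of the $\psi$. So they are program vectors. A vector parameter $b$ contributes $db/\sqrt n$ to $\sqrt n\nabla c$. A line $g=Wh$ contributes $dg\,h^\top/n$, and a line $g=W^\top h$ contributes $h\,dg^\top/n$. Finally, $f/\sqrt n$ is a program scalar.

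For part 3, evaluate $y$ at $\theta+\sqrt n\sum_ir_ie_i$. This adds terms $r_iz$ to the vector parameters and terms $r_i\,z'z^\top/n$ to each $W$, where $z,z'$ are program vectors. Since $(z'z^\top/n)h=z'\odot A(z\odot h)$, the result is a program vector with extra arguments $r_i$. Differentiate once in each $r_i$ at zero and use part 1. The claim for directions follows from the product rule. ∎

In particular, $\mathcal K_0(\xi,\xi')$ is a program scalar.

### B.2 Coordinates and Fluctuations

For fixed arguments, estimates of the following kind are known (Golikov & Yang, 2022; Yang & Littwin, 2023). We give a short proof because we need uniformity, and later a variant.

**Lemma B.2.** *For every program vector $y$, scalar $c$ and direction $e$,*
$$\sup_\zeta\big(\|y\|_\infty+\|Dy\|+\|e\|\big)\prec1,\qquad \sup_\zeta\big(|c-\mathbb Ec|+\|De\|\big)\prec n^{-1/2}.$$

*Proof.* First fix $\zeta$; all constants will be uniform in it. We prove $\|y\|_\infty+\|Dy\|\prec1$ by induction on the lines. Init, Nonlin and Avg are immediate.

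For $g=Wh$, and likewise for $g=W^\top h$, (F2) gives
$$\|Dg\|\le\|W\|\|Dh\|+\|h\|/\sqrt n\prec1,\qquad \|g\|\le\|W\|\|h\|\prec\sqrt n .$$
By (F1), $g_\alpha-\mathbb Eg_\alpha\prec1$. Applying one permutation to all neuron indices preserves the law of $\theta$ and permutes the coordinates of $g$. So these coordinates have a common law, and
$$(\mathbb Eg_\alpha)^2\le\mathbb E\|g\|^2/n\prec1 .$$
Hence $\|g\|_\infty\prec1$.

For $c=\mathbf 1^\top y/n$, apply (F1) with $\|\nabla c\|\le\|Dy\|/\sqrt n$.

To take suprema, note that a smooth function $F$ from a cube $Q\subset\mathbb R^m$ to a normed space satisfies
$$\sup_Q\|F\|\le C_Q\sum_{\nu\in\{0,1\}^m}\int_Q\|\partial^\nu F\| .$$
Apply this to $y$, $Dy$ and $c-\mathbb Ec$, using Lemma B.1(1). The bounds on $e$ and $De$ follow from the form of their components. ∎

### B.3 Bias

**Lemma B.3.** *For every program scalar $c$, we have $\sup_\zeta|\mathbb Ec-\mathring c|\prec1/n$, and $\mathring c$ is smooth.*

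*Proof.* Let $N=2n$. Let $\sigma\in\{\pm1\}^N$ equal $1$ on the first $n$ indices and $-1$ on the rest. For $r\in[0,1]$, run the program at width $N$ with independent entries and averaging matrix
$$W_{\alpha\beta}\sim\mathcal N\Big(0,\frac{1+r\sigma_\alpha\sigma_\beta}N\Big),\qquad A_r=\frac{\mathbf 1\mathbf 1^\top+r\sigma\sigma^\top}N .$$
Let $F(r)$ be the expectation of $c$, whose final average is still taken over all $N$ coordinates. At $r=0$ this is the width-$2n$ program. At $r=1$ it splits into two independent width-$n$ programs. Thus $F(0)=\mathbb E_{2n}c$ and $F(1)=\mathbb E_nc$.

*Two estimates.* The fixed-$\zeta$ proof of Lemma B.2 applies uniformly in $r$, for three reasons.

- In law, $W$ is $\sqrt{1-r}$ times the $r=0$ matrix plus $\sqrt r$ times an independent $r=1$ matrix. Its entries have variance at most $2/N$.
- The matrix $A_r$ is symmetric and stochastic.
- The permutations that preserve or swap the two blocks preserve the model and act transitively on indices.

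So, for each program vector $y$, the variable $\langle\sigma,y\rangle$ has mean zero. Its gradient in the underlying standard Gaussians has norm $\prec\sqrt N$. By (F1),
$$\langle\sigma,y\rangle\prec\sqrt N.\tag{15}$$

Let $M=\partial y/\partial g$ be the Jacobian of $y$ with respect to an additive perturbation of a line $g$. The chain rule gives $\|M\|\prec1$. If $\omega$ is a fresh Gaussian vector parameter, then $M\omega$ is a program vector by Lemma B.1(1). By (15) and Jensen's inequality,
$$\sum_\alpha\sigma_\alpha M_{\alpha\alpha}=\mathbb E_\omega\langle\sigma,\omega\odot M\omega\rangle\prec\sqrt N.\tag{16}$$

*The derivative.* With $dg=N\,\partial c/\partial g$, Gaussian integration by parts gives, for $r<1$,
$$F'(r)=\frac1{2N}\sum_W\sum_{\alpha,\beta}\sigma_\alpha\sigma_\beta\,\mathbb E\frac{\partial^2c}{\partial W_{\alpha\beta}^2}+\frac1{N^2}\sum_{g=A_rh}\mathbb E\,\langle\sigma,dg\rangle\langle\sigma,h\rangle .$$
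The last term is $\prec1/N$ by (15).

For the first term, $\partial c/\partial W_{\alpha\beta}$ is a finite sum of expressions $y_\alpha z_\beta/N$, where $y,z$ are program vectors. Differentiate $y_\alpha$ through each line $g$ that uses $W$, and put $M=\partial y/\partial g$. The contribution of that line to $\sum_{\alpha,\beta}\sigma_\alpha\sigma_\beta z_\beta\,\partial y_\alpha/\partial W_{\alpha\beta}$ is
$$\Big(\sum_\alpha\sigma_\alpha M_{\alpha\alpha}\Big)\langle\sigma,h\odot z\rangle\quad\text{if }g=Wh,\qquad (\sigma\odot h)^\top M(\sigma\odot z)\quad\text{if }g=W^\top h .$$
The first expression is $\prec N$ by (15) and (16). The second is $\prec N$ because $\|M\|\prec1$. Differentiating $z_\beta$ gives terms of the same two forms. Hence $F'(r)\prec1/N$, and
$$|\mathbb E_nc-\mathbb E_{2n}c|\prec1/n\tag{17}$$
uniformly in $\zeta$.

Theorem 4.2 and Lemma B.2 imply $\mathbb E_nc\to\mathring c$. Summing (17) over the widths $n,2n,4n,\dots$ proves the bound. The same bound applies to every $\zeta$-derivative of $c$, so $\mathring c$ is smooth. ∎

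### B.4 Sign Symmetry

**Lemma B.4.** *We have $\sup_\xi|f_0(\xi)|\prec1$ and*
$$\sup_{\xi,\xi',\xi''}|\langle J(\xi'),H(\xi)J(\xi'')\rangle|\prec1/n .$$

*Proof.* Both $f/\sqrt n$ and $\sqrt n\langle J(\xi'),H(\xi)J(\xi'')\rangle$ are program scalars, by Lemma B.1. The reflection $v\mapsto-v$ is an isometry that preserves the Gaussian law and sends $f$ to $-f$. The two scalars contain one and three factors of $f$, so both change sign and have mean zero. Apply Lemma B.2. ∎

### B.5 Convergence of Features

**Lemma B.5.** *There is a random variable $\varrho\prec n^{-1/2}$ with the following property. For each $\theta_0$, there are a Hilbert space $\mathcal H$ containing the parameter space and a map $\varphi:\mathcal X\to\mathcal H$ such that*
$$\langle\varphi(\xi),\varphi(\xi')\rangle=\mathring{\mathcal K}(\xi,\xi'),\qquad \sup_{\xi\in\mathcal X}\|\varphi(\xi)-J(\xi)\|\le\varrho .$$

*Proof.* *Truncation.* The kernel $\mathring{\mathcal K}$ is smooth and positive semidefinite on $\mathbb R^d$, so it has a continuous feature map $\mathring\varphi:\mathbb R^d\to\ell^2$. Let $(b_j)$ be the real orthonormal trigonometric basis on $[-\pi,\pi]^d$, ordered by frequency. Let $\vartheta$ be a smooth cutoff supported inside this cube and equal to $1$ on $\mathcal X$. Put
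$$d\mu_j=\vartheta b_j\,d\xi,\qquad J_j=\int J\,d\mu_j,\qquad \mathring\varphi_j=\int\mathring\varphi\,d\mu_j .$$
Integration by parts and Lemmas B.1 and B.2 give, for every $k$,
$$\sup_jj^k\|J_j\|\prec1,\qquad \|\mathring\varphi_j\|^2=\iint\mathring{\mathcal K}\,d\mu_j\,d\mu_j=O(j^{-2k}).\tag{18}$$
Thus $J=\sum_jb_jJ_j$ and $\mathring\varphi=\sum_jb_j\mathring\varphi_j$ on $\mathcal X$.

*Square roots.* For $m\le n$, let $F$ have columns $J_1,\dots,J_m$, and let $\mathring F$ have columns $\mathring\varphi_1,\dots,\mathring\varphi_m$. Put $P=(F^\top F)^{1/2}$ and $\mathring P=(\mathring F^*\mathring F)^{1/2}$. The following bounds are uniform in $m$.

By (F3), each entry of $P$ is locally Lipschitz in $\theta_0$. Its gradient has norm at most $C\sqrt m\sup_\xi\|H(\xi)\|\prec\sqrt{m/n}$. By (F1),
$$\|P-\mathbb EP\|_F\prec m^{3/2}n^{-1/2}.$$
Lemma B.3 applied to $\mathcal K_0$ gives $\|\mathbb E[P^2]-\mathring P^2\|\prec m/n$. Since
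$$\mathbb E[P^2]=(\mathbb EP)^2+\mathbb E[(P-\mathbb EP)^2],$$
we obtain $\|(\mathbb EP)^2-\mathring P^2\|\prec m^3/n$. Now (F4) and the triangle inequality yield
$$\|P-\mathring P\|\prec m^{3/2}n^{-1/2}.\tag{19}$$

*Alignment.* Take polar decompositions $F=UP$ and $\mathring F=\mathring U\mathring P$, with $U,\mathring U$ isometries defined on $\mathbb R^m$. Let $\mathcal H$ be the direct sum of the parameter space and $\ell^2$. Choose an isometry $V:\ell^2\to\mathcal H$ with $V\mathring U=U$, and put $\varphi=V\mathring\varphi$. The $b_j$ are uniformly bounded, so
$$\sup_{\mathcal X}\|\varphi-J\|\le\varrho_m:=C\sqrt m\,\|P-\mathring P\|+C\sum_{j>m}\big(\|J_j\|+\|\mathring\varphi_j\|\big).$$
For $m=\lceil n^\epsilon\rceil$, (18) and (19) give $\varrho_m\prec n^{-1/2+2\epsilon}$. As $\epsilon>0$ is arbitrary, $\varrho=\min_{m\le n}\varrho_m$ has the required property. ∎

## C Proof of Main Result

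### C.1 The Good Event

Fix $\varepsilon$ and let $L=\lceil3/\varepsilon\rceil$. Let $\Pi$ be the program that computes the forward and backward passes of $f$ on one input.

Define sets of directions at $\theta_0$ by $\mathcal E_0=\emptyset$ and
$$\mathcal E_{j+1}=\big\{n^{k/2}D^k(\nabla f)(\xi;\theta_0)[e_1,\dots,e_k]:\ 0\le k<L,\ \xi\in\mathcal X,\ e_i\in\mathcal E_j\big\}.$$
These sets increase with $j$, and $\mathcal E_1=J(\mathcal X)$. Let $\mathcal C_j$ be the convex hull of $\{0\}\cup\mathcal E_j\cup(-\mathcal E_j)$. By Lemma B.1, $\mathcal E_j$ consists of the values of finitely many program directions, with arguments in products of $\mathcal X$.

Let $\Lambda$ be the smallest number at least $2$ that bounds the following quantities at $\theta_0$, for all inputs in $\mathcal X$:

- $|f_0|$, $\|W\|$, $\sqrt n\|H\|$, $\sqrt n\varrho$ and $n|\langle J(\xi'),H(\xi)J(\xi'')\rangle|$;
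- $\|e\|$ for $e\in\mathcal E_{L+1}$;
- $\|n^{k/2}D^ky[e_1,\dots,e_k]\|_\infty$ for $y\in\Pi$, $0\le k<L$ and $e_i\in\mathcal E_L$.

Appendix B gives $\Lambda\prec1$.

From now on, $X\lesssim Y$ and $X=O(Y)$ mean $\|X\|\le\Lambda^CY$, where $C$ depends only on the network and on $\varepsilon,\eta,\beta,B$. Only finitely many such exponents occur, and none depends on time. We work on the event $\Lambda\le n^{\epsilon_0}$, which has overwhelming probability. We choose $\epsilon_0$ so small that all these factors $\Lambda^C$ are at most $n^{\varepsilon/4}$, and we take $n$ large.

### C.2 The Hessian Along Any Trajectory

**Proposition C.1.** *Let $1\le S\le n^{1/2-\varepsilon/2}$. Suppose $\theta_{t+1}=\theta_t+\gamma_t\nabla f(\xi_t;\theta_t)$ for $t<T$, where the $\gamma_t$ are any real numbers with $\sum_{t<T}|\gamma_t|\le S$. Then, for all $t\le T$, $r\in[0,1]$ and $\xi\in\mathcal X$,*
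$$\|D^2f(\xi;\theta_0+r\Delta_t)-H(\xi)\|\lesssim S/n .$$
*In particular, $\|D^2f(\xi;\theta_0+r\Delta_t)\|\lesssim n^{-1/2}$.*

*Proof.* Put $\tau=S/\sqrt n$. Then $3\tau\le1$ and $\sqrt n\,\tau^L\le1/n$.

**Step 1: Taylor expansion on the hull.** Let $\Gamma\in3S\,\mathcal C_L$, so that $\|\Gamma\|\lesssim S$. For $y\in\Pi$ and $k<L$, put $y_k=D^ky(\theta_0)[\Gamma,\dots,\Gamma]/k!$. Multilinearity gives $\|y_k\|_\infty\le\Lambda(3\tau)^k$. We claim that
$$\Big\|y(\theta_0+\Gamma)-\sum_{k<L}y_k\Big\|\lesssim\sqrt n\,\tau^L.\tag{20}$$

We use induction on the lines of $\Pi$. Init is exact, and Avg is a linear contraction.

For $g=Wh$, let $W'$ be the change in $W$, so that $\|W'\|\lesssim\tau$. The remainder of $g$ equals $(W+W')$ times the remainder of $h$, plus $W'h_{L-1}$. Both terms satisfy (20). Transposes are treated identically.

For a Nonlin, the inputs at $\theta_0+\Gamma$ and their Taylor sums have $\ell^\infty$ norm $\lesssim1$. Replacing the inputs by their Taylor sums therefore costs $O(\sqrt n\tau^L)$. Now consider
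$$r\mapsto\psi\Big(\sum_{k<L}r^ky^1_k,\ \sum_{k<L}r^ky^2_k,\dots;\xi\Big).$$
Its Taylor coefficients at zero of order below $L$ are those of the output line. The $i$-th derivative of each vector argument is $O(\tau^i)$ coordinatewise on $[0,1]$. By the chain rule, the $L$-th derivative of the whole expression is $O(\tau^L)$ coordinatewise. Taylor's theorem proves (20).

Let $P_\xi$ be the Taylor polynomial of degree $L-1$ of $\Gamma\mapsto\nabla f(\xi;\theta_0+\Gamma)$. The components of $\nabla f$ are sums of terms $y/\sqrt n$ and $yz^\top/n$ with $y,z\in\Pi$. So (20) implies
$$\|y(\theta_0+\Gamma)-y(\theta_0)\|_\infty\lesssim\tau,\qquad \|\nabla f(\xi;\theta_0+\Gamma)-P_\xi(\Gamma)\|\lesssim\tau^L.\tag{21}$$

**Step 2: A unit neighborhood of the hull.** Let $\hat\theta=\theta_0+\Gamma$ with $\Gamma\in3S\,\mathcal C_L$, and suppose $\|\theta-\hat\theta\|\le1$. Then
$$\|y(\theta)-y(\hat\theta)\|\lesssim\|\theta-\hat\theta\|,\qquad \|\nabla f(\xi;\theta)-\nabla f(\xi;\hat\theta)\|\lesssim\frac{\|\theta-\hat\theta\|}{\sqrt n}.\tag{22}$$
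The first bound follows by induction on the lines. At a Nonlin, both sets of inputs have $\ell^\infty$ norm $\lesssim1$. At a MatMul, we use $\|W\|\lesssim1$ and $\|h\|/\sqrt n\lesssim1$. The second bound follows from the first and the form of $\nabla f$.

**Step 3: Picard iteration in the hulls.** Define
$$\Gamma^0_t=0,\qquad \Gamma^{j+1}_t=\sum_{s<t}\gamma_sP_{\xi_s}(\Gamma^j_s).$$
Suppose $\Gamma,\Gamma'\in3S\,\mathcal C_j$ and $\Gamma-\Gamma'\in a\,\mathcal C_j$ for some $a\ge0$. Multilinearity, $3\tau\le1$ and $\sum_k1/k!<3$ give
$$P_\xi(\Gamma)\in3\,\mathcal C_{j+1},\qquad P_\xi(\Gamma)-P_\xi(\Gamma')\in\frac{3a}{\sqrt n}\,\mathcal C_{j+1}.$$
By induction on $j$, for all $t\le T$,
$$\Gamma^j_t\in3S\,\mathcal C_j,\qquad \Gamma^{j+1}_t-\Gamma^j_t\in S(3\tau)^j\,\mathcal C_{j+1}.$$
Using (21) and $S\tau^L\le1/n$, we conclude that
$$\Gamma^L_t=\sum_{s<t}\gamma_s\nabla f(\xi_s;\theta_0+\Gamma^L_s)+O(1/n).$$

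The true displacement $\Delta_t$ solves this equation with no error term. Let $d_t=\max_{s\le t}\|\Delta_s-\Gamma^L_s\|$. By (22), there is a single exponent $C$ such that $d_t\le1$ implies
$$d_{t+1}\le\Lambda^C(\tau d_t+1/n).$$
Since $d_0=0$ and $\Lambda^C\tau\le\frac12$, induction gives $d_t\le2\Lambda^C/n$ for all $t\le T$.

We have $r\Gamma_t^L\in3S\,\mathcal C_L$ for $r\in[0,1]$. So (21) and (22) give
$$\|y(\theta_0+r\Delta_t)-y(\theta_0)\|_\infty\lesssim\tau,\qquad\|\Delta_t\|\lesssim S.\tag{23}$$

**Step 4: The Hessian.** By the chain rule, $Dy$ is a fixed finite sum of products of the following operators:

- projections onto vector parameters;
- $A$, $W$, $W^\top$ and $\operatorname{diag}(\partial_i\psi)$;
- the maps $\dot\theta\mapsto\dot wh/\sqrt n$ and $\dot\theta\mapsto\dot w^\top h/\sqrt n$, where $\dot w$ is a matrix component of $\dot\theta$.

Each has norm $\lesssim1$. By (23), each changes by $O(\tau)$ between $\theta_0$ and $\theta_0+r\Delta_t$. The same therefore holds for $Dy$.

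The components of $D(\nabla f)[\dot\theta]$ are sums of terms $Dy[\dot\theta]/\sqrt n$ and $(Dy[\dot\theta]z^\top+y\,Dz[\dot\theta]^\top)/n$. So the Hessian changes by $O(\tau/\sqrt n)=O(S/n)$. ∎

### C.3 Convex Losses

**Lemma C.2.** *Let the losses be as in Assumption 5.2. Let $p_t$ be vectors in a Hilbert space with $\eta\beta\|p_t\|^2\le2-\lambda$, where $\lambda>0$. For real numbers $z_t,\mathring z_t$, put $\chi_t=\mathcal L_t'(z_t)$ and $\mathring\chi_t=\mathcal L_t'(\mathring z_t)$. Let $u_0=0$. There is $C_0=C_0(\eta,\beta,B,\lambda)\ge1$ such that the following hold.*

*(a) Suppose that, for $t<T$ and some $M\ge1$,*
$$u_{t+1}=u_t-\eta\chi_tp_t,\qquad |z_t-\langle p_t,u_t\rangle|\le M .$$
*Then $\max_{t\le T}\|u_t\|\le C_0M\sqrt T$ and $\eta\sum_{t<T}|\chi_t|\le C_0MT$.*

*(b) Suppose that, for $t<T$,*
$$u_{t+1}=u_t-\eta(\chi_t-\mathring\chi_t)p_t+r_t,\qquad |z_t-\mathring z_t-\langle p_t,u_t\rangle|\le m .$$
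*Then*
$$\max_{t\le T}\|u_t\|+\Big(\sum_{t<T}(\chi_t-\mathring\chi_t)^2\Big)^{1/2}\le C_0\Big(\sqrt T\,m+\sum_{t<T}\|r_t\|\Big).$$

*Proof.* A convex function with $\beta$-Lipschitz derivative satisfies (Nesterov, 2004, Theorem 2.1.5)
$$\mathcal L(z')\ge\mathcal L(z)+\mathcal L'(z)(z'-z)+\frac{(\mathcal L'(z')-\mathcal L'(z))^2}{2\beta}.\tag{24}$$
Nonnegativity of $\mathcal L$ at $z-\mathcal L'(z)/\beta$ also gives $\mathcal L'(z)^2\le2\beta\mathcal L(z)$.

(a) Take $z'=0$ in (24) and use $|\mathcal L_t'(0)|\le\sqrt{2\beta B}$. This gives $\chi_tz_t\ge\chi_t^2/\beta-C|\chi_t|-B$. Expanding the square,
$$\|u_{t+1}\|^2-\|u_t\|^2\le-\frac{\eta\lambda}\beta\chi_t^2+CM|\chi_t|+C\le-\frac{\eta\lambda}{2\beta}\chi_t^2+CM^2 .$$
Sum over $t$ and apply Cauchy–Schwarz.

(b) Put $d_t=\chi_t-\mathring\chi_t$. Adding (24) to its copy with $z,z'$ exchanged gives $d_t(z_t-\mathring z_t)\ge d_t^2/\beta$. Hence
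$$\|u_t-\eta d_tp_t\|^2\le\|u_t\|^2-\frac{\eta\lambda}\beta d_t^2+2\eta m|d_t|\le\|u_t\|^2-\frac{\eta\lambda}{2\beta}d_t^2+Cm^2 .$$
Let $E=\max_{t\le T}\|u_t\|$. The left side equals $\|u_{t+1}-r_t\|^2$, which is at least $\|u_{t+1}\|^2-2E\|r_t\|$. Summing gives, for all $t\le T$,
$$\|u_t\|^2+\frac{\eta\lambda}{2\beta}\sum_{s<t}d_s^2\le CTm^2+2E\sum_{s<T}\|r_s\| .$$
Maximize over $t$ and solve for $E$. Then take $t=T$. ∎

### C.4 Getting Theorem 5.3

Choose $\lambda>0$ with $\eta\beta\sup_\xi\mathring{\mathcal K}(\xi,\xi)\le2-2\lambda$. Take $\varphi$ from Lemma B.5, and put
$$S=2C_0\Lambda T\le n^{1/2-\varepsilon/2},\qquad R=2C_0\Lambda\sqrt T .$$

**Size of the trajectory.** We show by induction on $t\le T$ that
$$\sum_{s<t}|\gamma_s|\le S,\qquad \max_{s\le t}\|\Delta_s\|\le R.\tag{25}$$
Suppose (25) holds at some $t<T$. Proposition C.1, applied to the first $t$ steps, gives for $s\le t$
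$$\|\nabla f(\xi;\theta_s)-J(\xi)\|\lesssim R/\sqrt n,\tag{26}$$
$$|f_s(\xi)-f_0(\xi)-\langle\nabla f(\xi;\theta_s),\Delta_s\rangle|\lesssim R^2/\sqrt n\lesssim n^{-\varepsilon}.$$
Also $\|J-\varphi\|\lesssim n^{-1/2}$. For large $n$, Lemma C.2(a) therefore applies to the first $t+1$ steps with
$$p_s=\nabla f(\xi_s;\theta_s),\qquad u_s=\Delta_s,\qquad z_s=f_s(\xi_s),\qquad M=2\Lambda .$$
It yields (25) at time $t+1$. So (25) and (26) hold through time $T$.

We will use the bounds
$$SR/n\lesssim\delta_T,\qquad (S^2+SR^2)/n\lesssim\sqrt T\,\delta_T .$$

**Removing the second-order term.** Define
$$\Delta^{(1)}_t=\sum_{s<t}\gamma_sJ(\xi_s),\qquad \Delta^{(2)}_t=\sum_{s<t}\gamma_sH(\xi_s)\Delta^{(1)}_s,\qquad u_t=\Delta_t-\Delta^{(2)}_t .$$
By (26), $\|\Delta_t-\Delta_t^{(1)}\|\lesssim SR/\sqrt n$. Since $S\le\sqrt n$, the three vectors just defined all have norm $\lesssim R$.

Apply Taylor's theorem with Proposition C.1, and replace $\Delta_t$ by $\Delta^{(1)}_t$ in the Hessian terms. This gives
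$$\nabla f(\xi;\theta_t)=J(\xi)+H(\xi)\Delta_t^{(1)}+O(SR/n),\tag{27}$$
$$f_t(\xi)=f_0(\xi)+\langle J(\xi),\Delta_t\rangle+\tfrac12\langle\Delta_t^{(1)},H(\xi)\Delta_t^{(1)}\rangle+O(SR^2/n).\tag{28}$$

The bound of Lemma B.4 is included in $\Lambda$. Summing it against the coefficients $\gamma_s$, first once and then twice, gives
$$|\langle J(\xi'),H(\xi)\Delta_t^{(1)}\rangle|\lesssim\frac Sn,\qquad |\langle J(\xi),\Delta^{(2)}_t\rangle|+|\langle\Delta_t^{(1)},H(\xi)\Delta_t^{(1)}\rangle|\lesssim\frac{S^2}n.\tag{29}$$

**The kernel.** Take the inner product of two copies of (27) and use (29). We obtain
$$|\mathcal K_t-\mathcal K_0|\lesssim(S+R^2+SR)/n\lesssim\delta_T .$$
Lemma B.5 gives $|\mathcal K_0-\mathring{\mathcal K}|\lesssim n^{-1/2}$. This proves (5).

**The outputs.** Replace $J$ by $\varphi$ in (27) and (28), using (29) and $\|u_t\|\lesssim R$. Uniformly in $\xi$,
$$u_{t+1}=u_t-\eta\chi_t\varphi(\xi_t)+r_t,\qquad \|r_t\|\lesssim|\gamma_t|\,\delta_T,$$
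$$f_t(\xi)=f_0(\xi)+\langle\varphi(\xi),u_t\rangle+O(\sqrt T\,\delta_T).\tag{30}$$
Kernel gradient descent satisfies these equations exactly:
$$\mathring u_t=-\eta\sum_{s<t}\mathring\chi_s\varphi(\xi_s),\qquad \mathring f_t(\xi)=f_0(\xi)+\langle\varphi(\xi),\mathring u_t\rangle .$$

Apply Lemma C.2(b) to $u_t-\mathring u_t$ with $p_t=\varphi(\xi_t)$. Here $m\lesssim\sqrt T\delta_T$ and $\sum_t\|r_t\|\lesssim T\delta_T$, so
$$\max_{t\le T}\|u_t-\mathring u_t\|+\Big(\sum_{t<T}(\chi_t-\mathring\chi_t)^2\Big)^{1/2}\lesssim T\delta_T .$$
This proves (6). Together with (30) and the boundedness of $\varphi$, it proves (7). The good event depends only on $\theta_0$, so the bounds hold simultaneously for all $T$ and all admissible data streams. ∎

### C.5 Relaxing the Assumptions

**Several outputs and minibatches.** Regard a batch as one input. Let $f(\xi)\in\mathbb R^o$ with $o$ fixed, where each coordinate is as in Setup 5.1. Readouts may be shared between coordinates, but none is used in the body. In Assumption 5.2, take losses on $\mathbb R^o$ and use the operator norm of $\mathring{\mathcal K}(\xi,\xi)$.

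Consider the scalar function $\omega^\top f(\xi)$ of $(\xi,\omega)\in[-1,1]^{d+o}$. It is $\sqrt n$ times a program scalar, and it changes sign when all readouts are negated. These are the only properties of $f$ used above. A nonzero SGD step is a step for this function with $\omega=\chi_t/\|\chi_t\|$ and $\gamma_t=-\eta\|\chi_t\|$.

The feature $\varphi(\xi,\omega)$ is linear in $\omega$, because its kernel is bilinear. Lemma C.2 has the same proof for linear maps $p_t:\mathbb R^o\to\mathcal H$, since (24) holds in $\mathbb R^o$. So (5)–(7) follow as before.

**Proof of Proposition 5.5.** The program computing $\mathcal K_0$ now has pseudo-Lipschitz nonlinearities $\psi$. Convolve each with a compactly supported mollifier at scale $\mu\le1$, and mark the resulting objects with a superscript $\mu$. For a fixed polynomial $Q$ and all $k\ge1$,
$$|\psi^\mu-\psi|\le\mu Q,\qquad |\psi^\mu|\le Q,\qquad |\partial^k\psi^\mu|\le C_k\mu^{1-k}Q .$$

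The fixed-argument proof of Lemma B.2 uses only first derivatives, so it holds uniformly in $\mu$. By Fatou's lemma, $\|y\|_\infty\prec1$ also holds for the original program. Induction on the lines gives $\|y-y^\mu\|\prec\mu\sqrt n$. Hence
$$\mathcal K_0-\mathcal K_0^\mu\prec\mu,\qquad \mathcal K_0^\mu-\mathbb E\mathcal K_0^\mu\prec n^{-1/2}.$$

The proof of (17) uses derivatives of order at most three, and each of its finitely many estimates is polynomial in the preceding bounds. It therefore gives
$$|\mathbb E_n\mathcal K_0^\mu-\mathbb E_{2n}\mathcal K_0^\mu|\prec\mu^{-C}/n$$
for a fixed $C$. Take $\mu=n^{-\kappa_0}$ with $\kappa_0=1/(C+2)$. Then both $\mathcal K_0-\mathbb E\mathcal K_0$ and $\mathbb E_n\mathcal K_0-\mathbb E_{2n}\mathcal K_0$ are $\prec n^{-\kappa_0}$, with constants uniform in the inputs. Dyadic summation and Theorem 4.2 give $\sup|\mathbb E\mathcal K_0-\mathring{\mathcal K}|\prec n^{-\kappa_0}$. Also $f_0(\xi)\prec1$, since it is conditionally Gaussian with variance $\|x(\xi)\|^2/n$.

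The functions $y$, $f_0$ and $\mathcal K_0-\mathbb E\mathcal K_0$ are Lipschitz in the inputs, with constants polynomial in $n$ and $\|\theta_0\|$. A net of polynomial size therefore gives
$$\sup|\mathcal K_0-\mathring{\mathcal K}|\prec n^{-\kappa_0},\qquad \Lambda':=2+\max_W\|W\|+\max_{y\in\Pi}\sup_\xi\|y\|_\infty+\sup_\xi|f_0|\prec1 .$$

Suppose $\|\theta-\theta_0\|\le r$ with $r\ge1$. The induction used for (22) gives $\|y(\theta)-y(\theta_0)\|\le(\Lambda'r)^C$. Hence $\|\nabla f(\xi;\theta)-J(\xi)\|\le(\Lambda'r)^{C'}/\sqrt n$. For small enough $\kappa$, with overwhelming probability,
$$|\langle\nabla f(\xi;\theta),\nabla f(\xi';\theta')\rangle-\mathring{\mathcal K}(\xi,\xi')|\le n^{-2\kappa}$$
for all inputs and all $\theta,\theta'$ within distance $n^{2\kappa}$ of $\theta_0$.

Gradients are bounded by a constant on this ball, so a trajectory with $\sum_s|\gamma_s|\le n^\kappa$ cannot leave it. Integrating along the segment from $\theta_s$ to $\theta_{s+1}$ gives
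$$|f_{s+1}(\xi)-f_s(\xi)-\gamma_s\mathring{\mathcal K}(\xi,\xi_s)|\le|\gamma_s|\,n^{-2\kappa}.$$
Summing over $s$ proves (8).

Finally, adopt Assumption 5.2 and let $T\le n^{\kappa/2}$. Let $\mathring\varphi$ be any feature map of $\mathring{\mathcal K}$. Put $p_t=\mathring\varphi(\xi_t)$, $u_t=\sum_{s<t}\gamma_sp_s$ and $\mathring u_t=-\eta\sum_{s<t}\mathring\chi_sp_s$. Induction using (8) and Lemma C.2(a) gives
$$\sum_{t<T}|\gamma_t|\le2C_0\Lambda'T\le n^\kappa$$
with overwhelming probability. So (8) holds through time $T$. Apply Lemma C.2(b) to $u_t-\mathring u_t$ with $m=n^{-\kappa}$ and $r_t=0$. Together with (8), it bounds the prediction error by a constant times $\sqrt T\,n^{-\kappa}$, which is at most $n^{-\kappa/2}$ for large $n$. ∎
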